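\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[theorem]{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On porosity and mass distributions of nearly all bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A topologically typical bivariate copula is known to be mutually completely dependent and to have full support. We show that, with respect to the uniform metric, the exceptional set is not merely meager but $\sigma$-porous, and that this holds in every dimension. Our main result concerns the bivariate case: outside a $\sigma$-porous set, a copula concentrates its mass on a dense graph of Hausdorff dimension one and assigns mass zero to every rectifiable curve. Since approximation by shuffles misses porosity by a logarithmic factor, the proof works with a random walk in the space of copulas along which Kendall's $\tau$ grows faster than the uniform metric permits. Not every typical property survives the passage to porosity: the bivariate copulas concentrated on a set of packing dimension one form a meager family which is not $\sigma$-porous in the uniform sense used here. Finally we prove that, outside a $\sigma$-porous subset of their class, bivariate Extreme Value copulas have no discrete component, while their singular and absolutely continuous components have full support and masses $\tau$ and $1-\tau$.
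\end{abstract}

\noindent\textbf{\textit{Keywords---}} Copula, Complete dependence, Porosity, Hausdorff dimension, Kendall's $\tau$, Extreme Value copula

\section{Introduction}
Although copulas are Lipschitz continuous, the measures they generate can be very irregular, and Baire category shows that irregularity is the rule. In the space $(\C,d_\infty)$ of bivariate copulas with the uniform metric a typical element is singular with respect to Lebesgue measure (see \cite{DFT}) and, by a theorem of C.W.~Kim, even mutually completely dependent (see \cite[Theorem 3.8]{DT}). Dietrich and Trutschnig \cite[Corollary 3.10]{DT} sharpened this by proving that a typical bivariate copula is mutually completely dependent and has full support. They also showed that a typical bivariate Extreme Value copula (EVC) has full support and no discrete component, and is not absolutely continuous. Category results for multivariate Archimedean copulas followed in \cite{DT2}. Copulas whose support has fractal dimension were constructed in \cite{FNR} and, more recently, in \cite{DFT26}.

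These results leave two questions open. Firstly, how small is the exceptional set? Meagerness says nothing about the size of the holes in a set. Porosity does: it asks for holes whose radius is proportional to the scale at which one looks. Following Zamfirescu \cite{Zam}, we say that \emph{nearly all} elements of a space have a property if the exceptions form a $\sigma$-porous set. Secondly, how thin is the set that carries the mass? Complete dependence does not answer this, since the graph of a measurable function may have Hausdorff dimension two.

We answer both questions for bivariate copulas. Our main result (Corollary \ref{cor:main}) says that \emph{nearly all elements of $(\C,d_\infty)$ are mutually completely dependent, have full support, and are concentrated on a graph of Hausdorff dimension one}, the smallest value compatible with uniform marginals. At the same time they vanish on all rectifiable curves. Complete dependence and full support are obtained by elementary arguments, and in every dimension $d\ge2$. The statement on Hausdorff dimension is proved for $d=2$ only and is the core of the paper.

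Its difficulty is of a quantitative nature. To prove that a \emph{typical} copula lives on a one-dimensional set it suffices to approximate by a shuffle with $N$ stripes and to take a ball of radius $o(1/N)$ around it. By Schmidt's theorem on irregularities of distribution \cite{Schmidt}, however, every such shuffle has distance at least of order $(\log N)/N$ from the product copula (see \cite{Maga} for a recent study of such approximation rates). These balls are therefore too small for porosity. We obtain balls of the right size by contradiction. If they did not exist, we could run a random walk in $\C$ along which Kendall's $\tau$ grows linearly in time, whereas the uniform distance from the starting point grows, up to a small drift, only like the square root of time. This is impossible because $\tau$ is Lipschitz continuous. Two ingredients are borrowed from elsewhere: the decomposition of entropy along $m$-adic scales, as used by Hochman and Shmerkin \cite{HS}, and the energy increment argument familiar from regularity lemmas.

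The passage from `typical' to `nearly all' is not automatic. As for measures without prescribed marginals (see \cite{Myjak}), the packing dimension of a typical copula is maximal. We show that the corresponding statement for nearly all copulas is false (Theorem \ref{thm:packing}). Turning to bivariate EVCs, we determine the masses and supports of all three components for nearly all members of the class (Theorem \ref{thm:evc}).

Section 2 fixes notation. Section 3 treats complete dependence, Hausdorff dimension and packing dimension, in this order. It also contains a short proof of the conjecture on partial derivatives stated in \cite[Section 3.2]{DT}. Section 4 deals with EVCs. Two technical lemmas are proved in the Appendix.

\section{Notation and Preliminaries}
We write $\I=[0,1]$ and $\lambda$ for Lebesgue measure. $\C^d$ denotes the family of $d$-dimensional copulas, $\C=\C^2$, and $\mu_C$ is the measure with distribution function $C$. The space $(\C^d,d_\infty)$ is compact. Hyperplanes parallel to the coordinate hyperplanes are $\mu_C$-null sets, so boundaries of rectangles can be ignored. For $A,B\in\C$ and every axis-parallel rectangle $R$ we have
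\begin{equation}\label{eq:rect}
|\mu_A(R)-\mu_B(R)|\le 4\,d_\infty(A,B).
\end{equation}

We call $C\in\C^d$ \emph{mutually completely dependent} if for $(X_1,\dots,X_d)\sim C$ each coordinate is almost surely a Borel function of each other coordinate. A copula $C\in\C$ is \emph{completely dependent} if $\mu_C$ is concentrated on the graph of a $\lambda$-preserving map $h$. It is mutually completely dependent exactly if $h$ can be chosen bijective. The Markov kernel of $C\in\C$ is denoted by $K_C$. As in \cite{DT}, integrating the absolutely continuous, discrete and (atomless) singular parts of $K_C(x,\cdot)$ over $x$ defines the components $\mu_C^{abs}$, $\mu_C^{dis}$ and $\mu_C^{sing}$.

The \emph{$N$-grid} consists of the $N^2$ squares of side $1/N$ tiling $\I^2$. A \emph{shuffle with $N$ stripes} spreads mass $1/N$ uniformly on the increasing diagonal of each of $N$ grid squares, one in each row and column. The \emph{checkerboard} $CB_N(C)$ spreads the mass $\mu_C(Q)$ uniformly on each square $Q$ of the $N$-grid. Its density is at most $N$, and $d_\infty(CB_N(C),C)\le 2/N$. We will use the entropy
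$$
H_N(C):=-\sum_{Q}\mu_C(Q)\log\mu_C(Q),
$$
the sum running over the $N$-grid, and the functional $q(C):=\int C\dd\mu_C=(\tau(C)+1)/4$, where $\tau$ is Kendall's $\tau$. Since $\int A\dd\mu_B=\int B\dd\mu_A$ (see \cite[Section 5.1]{Nelsen}), we have
\begin{equation}\label{eq:lip}
|q(A)-q(B)|=\Big|\int (A-B)\dd(\mu_A+\mu_B)\Big|\le 2\,d_\infty(A,B).
\end{equation}

Let $\Ball(s,r)$ denote closed balls in a complete metric space. Following De Blasi and Myjak \cite{DBM}, a set $P$ is called \emph{porous} if there are $\alpha,r_0>0$ such that for every point $s$ of the space and every $r\in(0,r_0]$ the set $\Ball(s,r)\setminus P$ contains a ball of radius $\alpha r$. Countable unions of porous sets are \emph{$\sigma$-porous}; they are meager. This uniform notion implies the usual pointwise notions of lower and upper porosity (see \cite{Zaj}), and it is preserved by bi-Lipschitz bijections.

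The following obvious criterion will be used repeatedly. The set $P$ is porous if there are $a,c>0$ and a null sequence $(r_n)$ with $r_n/r_{n+1}$ bounded such that, for all $n$, every point is within $ar_n$ of a point $s'$ with $\Ball(s',cr_n)\cap P=\emptyset$.

\section{Mass distributions of nearly all copulas}
\subsection{Complete dependence and full support}
\begin{Lemma}\label{lem:affine}
Let $\mathcal K$ be a compact convex subset of a normed space, and let $\ell:\mathcal K\to[0,\infty)$ be affine, Lipschitz continuous and not identically zero. Then $\{\ell=0\}$ is porous in $\mathcal K$.
\end{Lemma}
\begin{proof}
Fix $z$ with $\ell(z)>0$ and a Lipschitz constant $L>0$. For $s\in\mathcal K$ and $r\in(0,1)$ the point $s'=(1-r)s+rz$ is within $r\operatorname{diam}\mathcal K$ of $s$ and fulfills $\ell(s')\ge r\ell(z)$. Hence $\ell>0$ on $\Ball(s',r\ell(z)/(2L))$.
\end{proof}

\begin{theorem}\label{thm:mcd}
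For every $d\ge2$, nearly all elements of $(\C^d,d_\infty)$ are mutually completely dependent and have full support.
\end{theorem}
\begin{proof}
Applying Lemma \ref{lem:affine} to $\ell(C)=\mu_C(R)$ for all non-degenerate boxes $R$ with rational vertices settles the support.

Consider an ordered pair of coordinates, say the first and the second, a rational $y\in(0,1)$ and $k\in\mathbb N$. For $(X_1,\dots,X_d)\sim A$ set $p_A(x)=\Prob(X_2\le y\mid X_1=x)$, and define
$$
P:=\Big\{A\in\C^d:\int_\I\min\{p_A,1-p_A\}\dd\lambda\ge\tfrac1k\Big\}.
$$
Let $(X_1,\dots,X_d)\sim C$ and $N\in\mathbb N$. Split each interval $I_i=[\frac{i-1}N,\frac iN]$ into an interval $I_i'$ of length $\Prob(X_1\in I_i,X_2\le y)$ and the remaining interval $I_i''$. Using independent randomization, let $X_1'$ be uniform on $I_i'$ if $X_1\in I_i$ and $X_2\le y$, and uniform on $I_i''$ if $X_1\in I_i$ and $X_2>y$.

Then $X_1'$ is uniform on $\I$ and lies in the same interval $I_i$ as $X_1$. So the copula $B$ of $(X_1',X_2,\dots,X_d)$ fulfills $d_\infty(B,C)\le1/N$. Its first bivariate marginal vanishes on the $2N$ rectangles $I_i'\times(y,1]$ and $I_i''\times[0,y]$. By \eqref{eq:rect}, every $A\in\C^d$ therefore satisfies
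$$
\int_\I\min\{p_A,1-p_A\}\dd\lambda\le\sum_{i=1}^N\Big(\int_{I_i'}(1-p_A)\dd\lambda+\int_{I_i''}p_A\dd\lambda\Big)\le 8N\,d_\infty(A,B).
$$
Thus $\Ball(B,\frac1{9kN})$ misses $P$, and $P$ is porous. Outside the countably many sets $P$, almost all conditional distribution functions of one coordinate given another take only the values $0$ and $1$ at rational points. The conditional distributions are then Dirac measures.
\end{proof}

For $d=2$ the resulting graphs are far from being curves.
\begin{Lemma}\label{lem:curve}
For nearly all $C\in\C$ we have $\mu_C(\Gamma)=0$ for every rectifiable curve $\Gamma$.
\end{Lemma}
\begin{proof}
Let $P$ be the set of copulas assigning mass at least $1/k$ to some curve of length at most $k$. Set $J=4k^2$ and, given $C$ and $N$, set $B=CB_N(C)$. A curve $\Gamma$ of length at most $k$ is covered by $kNJ$ axis-parallel squares of side $1/(NJ)$, each having $\mu_B$-measure at most $1/(NJ^2)$. If $d_\infty(A,B)\le1/(64k^4N)$, then \eqref{eq:rect} gives
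$$
\mu_A(\Gamma)\le \frac kJ+4kNJ\,d_\infty(A,B)\le\frac1{2k}.
$$
So $P$ is porous for every $k$.
\end{proof}

It was conjectured in \cite{DT} that for every mutually completely dependent $C\in\C$ and almost every $x$ the derivative $\partial_1C(x,y)$ fails to exist for some $y$. The next lemma confirms this, so that Theorem \ref{thm:mcd} has a consequence for differentiability.
\begin{Lemma}\label{lem:der}
If $C\in\C$ is concentrated on the graph of a $\lambda$-preserving map $h$, then for $\lambda$-almost every $x$ the derivative $\partial_1C(x,h(x))$ does not exist.
\end{Lemma}
\begin{proof}
For $I=[a,b]$ set $F_I(y)=(C(b,y)-C(a,y))/(b-a)$. If $U$ is uniform on $I$, then $F_I$ is the distribution function of $h(U)$. As $F_I$ is continuous, $F_I(h(U))$ is uniform on $\I$.

Whenever $\partial_1C(x,h(x))$ exists, it is the limit of $F_I(h(x))$ as $I\ni x$ shrinks to $x$. Suppose this happens on a set of positive measure. Then there are $c\in\mathbb Q$, $r>0$ and a Borel set $E$ with $\lambda(E)>0$ such that $|F_I(h(x))-c|\le\frac18$ for all $x\in E$ and all intervals $I\ni x$ with rational endpoints and $\lambda(I)\le r$. This forces $\lambda(E\cap I)\le\lambda(I)/4$ for all rational intervals of length at most $r$, contradicting Lebesgue's density theorem.
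\end{proof}

\subsection{Hausdorff dimension}
For an integer $m\ge2$ write $[x]_k=\lfloor m^kx\rfloor$. For $(X,Y)\sim A\in\C$ consider the conditional entropy
$$
h_k(A):=H\big([X]_{k+1}\,\big|\,[X]_k,Y\big)\in[0,\log m],\qquad k\ge0.
$$
It measures how uncertain the next $m$-adic digit of $X$ is, given the earlier digits and $Y$. The following lemma, proved in the Appendix, converts this uncertainty into an almost unbiased random step which increases $q$ on average.

\begin{Lemma}\label{lem:step}
For every $\theta\in(0,\frac18)$ there are $\beta,\gamma\in(0,1)$ and a power of two $m\ge2$ with the following property. Suppose that $A\in\C$, that $h_k(A)\ge4\theta\log m$, and that $\delta>0$ is such that $m^{-k}/\delta$ is an integer. Then there are $\varepsilon\in[\beta\delta,\delta]$ and $A^+,A^-\in\C$ such that, with $\bar A=\frac12(A^++A^-)$:
\begin{itemize}
\item[(i)] $d_\infty(A^\pm,A)\le\varepsilon$ and $d_\infty(\bar A,A)\le\gamma\varepsilon/8$;
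\item[(ii)] $\frac12\big(q(A^+)+q(A^-)\big)\ge q(\bar A)+\gamma\varepsilon$;
\item[(iii)] $h_j(A^\pm)=h_j(A)$ for all $j<k$.
\end{itemize}
\end{Lemma}

Uniform marginals imply $H_N\ge\log N$. We now show that near every copula there is a ball of proportional radius on which this bound is almost attained.

\begin{theorem}\label{thm:holes}
For every $\eta\in(0,1)$ there are a constant $c$ and a power of two $b\ge2$ with the following property. For every $C\in\C$ and every $N\in\{b,b^2,\dots\}$ there is some $B\in\Ball(C,c/N)$ such that
$$
H_N(A)<(1+\eta)\log N\qquad\text{for all }A\in\Ball(B,1/N).
$$
\end{theorem}
\begin{proof}
Take $\beta,\gamma,m$ from Lemma \ref{lem:step} for $\theta=\eta/8$. Choose first $D\in\mathbb N$ and then $T\in\mathbb N$ such that
\begin{equation}\label{eq:DT}
\frac{\gamma\eta\beta D}{4}\ge13,\qquad T>4+2D\sqrt{6T\log m}.
\end{equation}
Set $b=m^D$ and $c=T(3+D)$. For $N=b^s$ set $n=Ds$ and $\delta=1/(sN)$. Then $N=m^n$ and $n\delta=D/N$, and $m^{-k}/\delta$ is an integer for all $k<n$.

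Assume that the assertion fails for $C$ and $N$. Then every copula in $\Ball(C,c/N)$ is within $1/N$ of a copula with $H_N\ge(1+\eta)\log N$. Passing to the checkerboard of the latter, it is within $3/N$ of an $N$-checkerboard $A$ with $H_N(A)\ge(1+\eta)\log N$. For $(X,Y)\sim A$ the conditional law of $[X]_n$ given $Y$ depends on $[Y]_n$ only. The chain rule therefore yields
$$
\sum_{k=0}^{n-1}h_k(A)=H([X]_n\mid Y)=H_N(A)-\log N\ge\eta\, n\log m.
$$
Since $h_k\le\log m$, at least $\eta n/2$ indices $k<n$ fulfill $h_k(A)\ge\frac\eta2\log m=4\theta\log m$. We call these indices active.

\emph{The random walk.} Starting at $C$ we perform $T$ rounds. A round begins by replacing the current copula by a checkerboard as above. It continues with $n$ steps, indexed by $k=n-1,\dots,0$ in this order. If $k$ is not active for that checkerboard, nothing is done. If $k$ is active, we apply Lemma \ref{lem:step} to the current copula and move to $A^+$ or $A^-$ according to an independent fair sign. By (iii), the preceding steps of the round have not changed $h_k$, so the lemma applies.

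One round moves the copula by at most $3/N+n\delta=(3+D)/N$. The walk thus stays in $\Ball(C,c/N)$, and all $T$ rounds can be carried out. All choices are made as functions of the earlier signs, so the underlying probability space is finite.

Let $C^*$ be the final copula and let $\Sigma$ be the sum of the numbers $\varepsilon$ over all active steps. Then
\begin{equation}\label{eq:sigma}
\Sigma\ge T\cdot\frac{\eta n}2\cdot\beta\delta=\frac{T\eta\beta D}{2N}.
\end{equation}

\emph{Lower bound for the gain.} By \eqref{eq:lip}, the replacement at the beginning of a round lowers $q$ by at most $6/N$. By (i), (ii) and \eqref{eq:lip}, an active step raises $q$ in conditional mean by at least $\gamma\varepsilon-\gamma\varepsilon/4$. Hence
\begin{equation}\label{eq:lower}
\E\, q(C^*)-q(C)\ge\frac{3\gamma}4\,\E\Sigma-\frac{6T}N.
\end{equation}

\emph{Upper bound for the gain.} The increment of an active step is $(\bar A-A)\pm\frac12(A^+-A^-)$. Let $Z$ be the sum of the terms $\pm\frac12(A^+-A^-)$ over all active steps. By (i),
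$$
\|C^*-C-Z\|_\infty\le\frac{3T}N+\frac{\gamma\Sigma}8.
$$
For fixed $z\in\I^2$, the variable $Z(z)$ is a sum of $Tn$ martingale differences bounded by $\delta$. Consequently $\E\, e^{uZ(z)}\le e^{u^2Tn\delta^2/2}$ for all $u\in\mathbb R$. Let $z$ range over the $N^2$ points $(i/N,j/N)$ with $1\le i,j\le N$. Jensen's inequality gives
$$
\E\max_z|Z(z)|\le\inf_{u>0}\Big(\frac{\log(2N^2)}u+\frac{uTn\delta^2}2\Big)=\delta\sqrt{2Tn\log(2N^2)}\le\frac DN\sqrt{6T\log m},
$$
where we used $\log(2N^2)\le3n\log m$. The uniform distance of two copulas exceeds their maximal difference on these points by at most $2/N$. Therefore \eqref{eq:lip} implies
\begin{equation}\label{eq:upper}
\E\, q(C^*)-q(C)\le\frac{2D\sqrt{6T\log m}+6T+4}N+\frac\gamma4\,\E\Sigma.
\end{equation}

Combining \eqref{eq:sigma}, \eqref{eq:lower} and \eqref{eq:upper} we arrive at
$$
\frac{\gamma\eta\beta D}4\,T\le12T+4+2D\sqrt{6T\log m},
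$$
which contradicts \eqref{eq:DT}.
\end{proof}

\begin{theorem}\label{thm:dim}
For nearly all $C\in(\C,d_\infty)$ there is a Borel set $E\subseteq\I^2$ with $\mu_C(E)=1$ and $\dim_HE=1$.
\end{theorem}
\begin{proof}
For rational $\eta\in(0,1)$ and $j\in\mathbb N$ the set
$$
\{A\in\C: H_{2^n}(A)\ge(1+\eta)\,n\log2\ \text{ for all }n\ge j\}
$$
is porous by Theorem \ref{thm:holes}. Let $C$ lie in none of these sets. Denote by $Q_n(z)$ the square of the $2^n$-grid containing $z$, with a fixed convention on boundaries, and set
$$
f_n(z):=-\tfrac1n\log_2\mu_C(Q_n(z))-1.
$$
Then $f_n\ge0$, because $\mu_C(Q_n(z))\le2^{-n}$, and $\liminf_n\int f_n\dd\mu_C=0$. By Fatou's lemma the Borel set $E=\{\liminf_nf_n=0\}$ has full measure.

Let $1<s<t$. For every $n_0$, the set $E$ is covered by those squares of the $2^n$-grids, $n\ge n_0$, which have mass at least $2^{-ns}$. For each $n$ there are at most $2^{ns}$ of them, and $\sum_n2^{ns}2^{-nt}<\infty$. So $E$ has $t$-dimensional Hausdorff measure zero, and $\dim_HE\le1$ follows. Equality holds because the projection of $E$ onto the first axis has full Lebesgue measure.
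\end{proof}

Intersecting $E$ with the graph provided by Theorem \ref{thm:mcd}, and using Lemmas \ref{lem:curve} and \ref{lem:der}, we obtain our main result.

\begin{Cor}\label{cor:main}
For every $C$ outside a $\sigma$-porous subset of $(\C,d_\infty)$ there are a $\lambda$-preserving bijection $h$ of $\I$ and a Borel set $\Lambda$ with $\lambda(\Lambda)=1$ such that $\Gamma=\{(x,h(x)):x\in\Lambda\}$ has the following properties:
\begin{itemize}
\item[(i)] $\mu_C(\Gamma)=1$ and $\operatorname{supp}(\mu_C)=\overline\Gamma=\I^2$;
\item[(ii)] $\dim_H\Gamma=1$, and $\Gamma$ meets every rectifiable curve in a $\mu_C$-null set;
\item[(iii)] $\partial_1C$ exists at no point of $\Gamma$.
\end{itemize}
\end{Cor}

\begin{Rem}
The proof of Lemma \ref{lem:step} rearranges mass inside rectangles and relies on the fact that this does not affect the copula outside them. With a third coordinate present this is no longer true. We do not know whether Theorem \ref{thm:dim} holds for $d\ge3$.
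\end{Rem}

\subsection{Packing dimension}
Recall that the packing dimension of a bounded set is the infimum of all $s$ such that the set can be covered by countably many closed sets of upper box dimension at most $s$. The next theorem shows that packing dimension cannot replace Hausdorff dimension in Corollary \ref{cor:main}. It also shows that `nearly all' is strictly stronger than `typical' in $(\C,d_\infty)$.

\begin{theorem}\label{thm:packing}
The following assertions hold in $(\C,d_\infty)$:
\begin{itemize}
\item[(i)] A typical copula assigns mass zero to every Borel set of packing dimension less than two.
\item[(ii)] The family of copulas concentrated on a set of packing dimension one is not $\sigma$-porous in the sense of Section 2.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\mathcal F_k$ consist of all $C$ such that, for every $n\ge k$, some union of at most $2^{(2-1/k)n}$ squares of the $2^n$-grid has mass at least $1/k$. This set is closed. It contains no checkerboard, since checkerboards have bounded density, so it is nowhere dense. If $\mu_C$ charges a set of packing dimension less than two, then it charges a closed set of upper box dimension less than two. Hence $C\in\mathcal F_k$ for large $k$.

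(ii) Let $P_1,P_2,\dots$ be porous with constants $\alpha_j,r_j$. We construct integers $n_1<n_2<\dots$, nested balls $\Ball_j$, and shuffles $S_j$ with $N_j=n_j^42^{n_j}$ stripes lying in the interior of $\Ball_j$. Start with $\Ball_0=\C$, $N_0=1$ and $S_0(x,y)=\min\{x,y\}$. Given $S_{j-1}$, choose $n_j$ so large that
$$
2^{-n_j}\le r_j,\qquad \Ball(S_{j-1},2^{-n_j})\subseteq\Ball_{j-1},\qquad 2^{n_j}/n_j^2\ge N_{j-1},
$$
and such that the bound in Lemma \ref{lem:shuffle} for $N=N_j$ is at most $\alpha_j2^{-n_j}/2$. Let $\Ball_j\subseteq\Ball(S_{j-1},2^{-n_j})\setminus P_j$ be a ball of radius $\alpha_j2^{-n_j}$. Let $S_j$ be the shuffle which Lemma \ref{lem:shuffle} provides for its center. By compactness there is some $C\in\bigcap_j\Ball_j$. It lies in no $P_j$ and fulfills $d_\infty(C,S_j)\le2^{-n_{j+1}}$ for all $j$.

For $j\ge1$ consider all numbers $K=2^iN_j$, $i\ge0$, with $K\le2^{n_{j+1}}/n_{j+1}^2$. The shuffle $S_j$ is concentrated on a union $E_K$ of $K$ squares of the $K$-grid, so $\mu_C(\I^2\setminus E_K)\le4K2^{-n_{j+1}}$ by \eqref{eq:rect}. For fixed $j$ these bounds add up to at most $8/n_{j+1}^2$.

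Enumerate all these numbers, for all $j$, as $K_1<K_2<\dots$. By the Borel--Cantelli lemma, $\mu_C$ is concentrated on $\bigcup_l\bigcap_{i\ge l}E_{K_i}$. The ratio $K_{i+1}/K_i$ equals $2$, except when $K_{i+1}=N_j$ for some $j$, in which case it is at most $2n_j^6$. Thus $\log K_{i+1}/\log K_i\to1$, and each set $\bigcap_{i\ge l}E_{K_i}$ has upper box dimension at most one. So $C$ belongs to the family in (ii) but not to $\bigcup_jP_j$.
\end{proof}

\section{Extreme Value copulas}
\subsection{Pickands dependence functions}
Let $\mathcal A$ be the set of convex functions $A$ on $\I$ with $\max\{t,1-t\}\le A(t)\le1$. The family $\C_{ev}$ of bivariate EVCs consists of the copulas $C_A$, $A\in\mathcal A$, given by
$$
C_A(e^{-st},e^{-s(1-t)})=e^{-sA(t)},\qquad s>0,\ t\in\I.
$$
The mean value theorem shows $e^{-1}\|A-B\|_\infty\le d_\infty(C_A,C_B)\le\|A-B\|_\infty$, so porosity may be checked in $(\mathcal A,\|\cdot\|_\infty)$. Let $\nu_A$ be the measure on $(0,1)$ generated by the right-hand derivative $D^+A$. It has mass at most $2$, and for $[t-h,t+h]\subseteq\I$ we have
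\begin{equation}\label{eq:second}
\Delta_hA(t):=A(t-h)+A(t+h)-2A(t)=\int(h-|u-t|)_+\dd\nu_A(u).
\end{equation}
The next proof uses smoothing and polygonal approximation, the two perturbations customary in the study of typical convex bodies (compare \cite{Zam}).

\begin{Lemma}\label{lem:pickands}
For nearly all $A\in\mathcal A$ the measure $\nu_A$ has full support, has no atoms, and is singular with respect to $\lambda$.
\end{Lemma}
\begin{proof}
Full support follows from Lemma \ref{lem:affine}, applied to $\ell(A)=\Delta_hA(t)$ with rational $t$ and $h>0$. Indeed, $\ell$ is positive at $A(u)=1-u(1-u)$.

For $k\ge2$ let $P$ be the set of all $A$ with $\nu_A(\{t\})\ge1/k$ for some $t\in[\frac1k,1-\frac1k]$. Given $A\in\mathcal A$ and $r\le\frac12$, extend $A$ to $\mathbb R$ by $\max\{t,1-t\}$. Let $\tilde A(t)$ be the average of $A$ over $[t-r,t+r]$, and set
$$
B(t):=\frac{r+\tilde A((1+2r)t-r)}{1+2r}.
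$$
Then $B$ is convex and $1$-Lipschitz with $B(0)=B(1)=1$, so $B\in\mathcal A$. Moreover $\|B-A\|_\infty\le3r$, and $B'$ is Lipschitz with constant $2/r$. Put $h=r/(4k)$. If $\|A_1-B\|_\infty\le r/(40k^2)$, then for all $t\in[\frac1k,1-\frac1k]$
$$
h\,\nu_{A_1}(\{t\})\le\Delta_hA_1(t)\le\frac r{8k^2}+\frac r{10k^2}<\frac hk.
$$
Hence $P$ is porous, which settles the atoms.

Finally let $P'$ be the set of all $A$ for which the density of the absolutely continuous part of $\nu_A$ is at least $1/k$ on a set of measure at least $1/k$. Given $A$ and $n$, use the points $i/n$ and the $n$-quantiles of $\nu_A$ to split $\I$ into at most $2n$ intervals. Each has length at most $1/n$, and its interior has $\nu_A$-mass at most $2/n$. Let $F$ be the set of endpoints. The piecewise linear interpolant $B$ of $A$ on $F$ lies in $\mathcal A$ and fulfills $\|B-A\|_\infty\le2/n^2$.

If $\|A_1-B\|_\infty\le1/(200k^3n^2)$, then summing \eqref{eq:second} over the intervals gives
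$$
\int\operatorname{dist}(u,F)\dd\nu_{A_1}(u)\le\frac1{25k^3n}.
$$
The points within $1/(8kn)$ of $F$ have measure at most $1/(2k)$. For $A_1\in P'$ the integral would therefore be at least $1/(16k^3n)$. So $P'$ is porous for every $k$, which proves singularity.
\end{proof}

\subsection{Mass distributions of nearly all Extreme Value copulas}
We need two known formulas. Set $G_A(t)=A(t)+(1-t)D^+A(t)$ and $\varphi_x(y)=\log x/\log(xy)$. According to \cite{TSF} and \cite{GKR}, respectively,
\begin{equation}\label{eq:known}
K_{C_A}(x,[0,y])=\frac{C_A(x,y)}x\,G_A(\varphi_x(y))\quad(0<x,y<1),\qquad
\tau(C_A)=\int_{(0,1)}\frac{t(1-t)}{A(t)}\dd\nu_A(t).
\end{equation}
The role of $\tau$ in the following theorem is in line with its interpretation as the probability of concurrent extremes in \cite{DRS}.

\begin{theorem}\label{thm:evc}
Nearly all $C\in(\C_{ev},d_\infty)$ are continuously differentiable on $(0,1)^2$ and fulfill
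$$
\mu_C^{dis}(\I^2)=0,\qquad\mu_C^{sing}(\I^2)=\tau(C),\qquad\mu_C^{abs}(\I^2)=1-\tau(C),\qquad
\operatorname{supp}(\mu_C^{sing})=\operatorname{supp}(\mu_C^{abs})=\I^2.
$$
\end{theorem}
\begin{proof}
Let $C=C_A$ with $\nu_A$ as in Lemma \ref{lem:pickands}. As $\nu_A$ has no atoms, $A$ and hence $C$ are continuously differentiable in the interior of their domains. We have
$$
\mathrm dG_A=(1-t)\dd\nu_A,\qquad \mathrm d(A-tA')=-t\dd\nu_A.
$$
Both $G_A$ and $A-tA'$ are non-negative and, since $\nu_A$ has full support, strictly monotone. They are thus positive on $(0,1)$. In particular $\partial_2C=\frac Cy\,(A-tA')>0$, where $t=\varphi_x(y)$.

Fix $x\in(0,1)$. The measure $K_C(x,\cdot)$ has no mass in $\{0,1\}$, and the product rule applied to \eqref{eq:known} gives
$$
K_C(x,\mathrm dy)=\frac{G_A(\varphi_x(y))\,\partial_2C(x,y)}x\dd y+\frac{C(x,y)}x\dd(G_A\circ\varphi_x)(y).
$$
The first summand has a positive density. As $\varphi_x$ is an increasing diffeomorphism of $(0,1)$, the second one is atomless and singular and has full support. This proves the assertions on the discrete component and on the supports. Since $C(x,\varphi_x^{-1}(t))=x^{A(t)/t}$, Fubini's theorem and \eqref{eq:known} yield
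$$
\mu_C^{sing}(\I^2)=\int_{(0,1)}(1-t)\int_0^1x^{A(t)/t-1}\dd x\dd\nu_A(t)=\int_{(0,1)}\frac{t(1-t)}{A(t)}\dd\nu_A(t)=\tau(C).\qedhere
$$
\end{proof}

\appendix
\section{Auxiliary results}
\begin{proof}[Proof of Lemma \ref{lem:step}]
Set $\gamma=\theta^3/80$. Choose successively an integer $J\ge32/\gamma$, a power of two $m$ with $m^\theta\ge2J$, and an integer $L\ge mJ^2/\theta^2$. Put $\beta=J^{-L}$, and let $(X,Y)\sim A$.

\emph{Step 1: Choice of rectangles.} Divide $\I^2$ into $m^k$ vertical strips of equal width, and each strip into $m$ vertical substrips of equal width. Horizontal lines are null sets and $m^{-k}/\delta$ is an integer. So we can cut each strip horizontally into rectangles of $\mu_A$-mass $\delta$. Call the resulting partition $\mathcal R_0$. For $l<L$ obtain $\mathcal R_{l+1}$ by cutting each $R\in\mathcal R_l$ horizontally into $J$ rectangles $R^1,\dots,R^J$ of equal mass, numbered from bottom to top.

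For such a rectangle $R$ let $p(R)\in\mathbb R^m$ be the probability vector whose $a$-th entry $p_a(R)$ is the fraction of the mass of $R$ lying in the $a$-th substrip. Let $R_l$ be the random element of $\mathcal R_l$ containing $(X,Y)$. Then $(p(R_l))_{l\le L}$ is a martingale in the Euclidean unit ball, so
$$
\sum_{l<L}\E\|p(R_{l+1})-p(R_l)\|_2^2\le1.
$$
Hence there is some $l<L$ with $\E\|p(R_{l+1})-p(R_l)\|_1\le\sqrt{m/L}\le\theta/J$. Fix this $l$ and set $\varepsilon=\delta J^{-l}$, the common mass of the elements of $\mathcal R_l$. For $R\in\mathcal R_l$ define
$$
e(R):=\frac1J\sum_{j=1}^J\|p(R^j)-p(R)\|_1,\qquad w(R):=\sum_{a:\,p_a(R)\le1/J}p_a(R).
$$
Substrips with $p_a(R)\le1/J$ will be called light for $R$. We have $\E\, e(R_l)\le\theta/J$, so Markov's inequality gives $\Prob(e(R_l)>1/J)\le\theta$.

Fewer than $J$ substrips are not light. The entropy of $p(R)$ is therefore at most
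$$
\log2+w(R)\log m+\log J\le(w(R)+\theta)\log m.
$$
The rectangle $R_l$ is a function of $([X]_k,Y)$ and determines $[X]_k$. Consequently
$$
4\theta\log m\le h_k(A)\le H([X]_{k+1}\mid R_l)\le(\E\, w(R_l)+\theta)\log m.
$$
Thus $\E\, w(R_l)\ge3\theta$, and so $\Prob(w(R_l)\ge\theta)\ge2\theta$. Call $R\in\mathcal R_l$ good if $w(R)\ge\theta$ and $e(R)\le1/J$. The good rectangles have total mass at least $\theta$, so there are at least $\theta/\varepsilon$ of them.

\emph{Step 2: The light part of a good rectangle is almost a product.} Let $R$ be good and $w=w(R)$. Let $\nu_R$ be the restriction of $\mu_A$ to the part of $R$ lying in light substrips; its mass is $w\varepsilon$. Set $F(x,y)=\nu_R([0,x]\times[0,y])/\varepsilon$. Define continuous distribution functions $U,V$ by $wU(x)=F(x,1)$ and $wV(y)=F(1,y)$. We claim that
\begin{equation}\label{eq:product}
|F(x,y)-wU(x)V(y)|\le4/J\qquad\text{for }(x,y)\in R.
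\end{equation}

Suppose first that $x$ is an edge of a substrip and that $y$ is the upper edge of $R^j$, or the lower edge of $R$, in which case we set $j=0$. The $a$-th substrip meets $R^i$ in mass $\varepsilon p_a(R^i)/J$. Therefore
$$
\big|F(x,y)-\tfrac jJ\,wU(x)\big|\le e(R)\le1/J.
$$
Taking for $x$ the right edge of $R$ gives $|wV(y)-\frac jJw|\le1/J$. So the left-hand side of \eqref{eq:product} is at most $2/J$ at all these points. When $x$ runs through one substrip, both $F$ and $wUV$ are non-decreasing and grow by at most $1/J$. The same is true when $y$ runs through one $R^j$. This proves \eqref{eq:product}.

\emph{Step 3: The perturbation.} The function
$$
g(u,v):=\frac{\cos2\pi(u-v)-\cos2\pi u-\cos2\pi v+1}{4\pi^2}
$$
vanishes on the boundary of $\I^2$ and fulfills $\partial_1\partial_2g=\cos2\pi(u-v)$. Hence $\Pi^\pm(u,v)=uv\pm g(u,v)$ are copulas, and
\begin{equation}\label{eq:g}
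\int_{\I^2}g\,\partial_1\partial_2g\dd u\dd v=\frac1{8\pi^2}.
\end{equation}
Define $\mu_{A^\pm}$ by replacing, simultaneously for all good $R$, the part $\nu_R$ of $\mu_A$ by the measure with distribution function $w\varepsilon\,\Pi^\pm(U(x),V(y))$. The new measure has the same marginals as $\nu_R$ and is therefore concentrated on $R$. It follows that $A^\pm$ are copulas. It also follows that the law of $([X]_k,Y)$ is unchanged, which implies (iii).

Outside the interior of $R$ one of $U(x),V(y)$ equals $0$ or $1$. The replacement in $R$ thus changes the distribution function only in the interior of $R$, and there by at most $\varepsilon$. These interiors are disjoint, so $d_\infty(A^\pm,A)\le\varepsilon$. The average $\bar A$ arises by using $w\varepsilon\,UV$ in each good rectangle. By \eqref{eq:product} we get $d_\infty(\bar A,A)\le4\varepsilon/J\le\gamma\varepsilon/8$, which proves (i).

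Finally set $G=\frac12(A^+-A^-)$ and $\mu_G=\frac12(\mu_{A^+}-\mu_{A^-})$. Bilinearity gives
$$
\tfrac12\big(q(A^+)+q(A^-)\big)=q(\bar A)+\int G\dd\mu_G.
$$
Both $G$ and $\mu_G$ vanish off the good rectangles. On a good $R$ we have $G=w\varepsilon\,g(U,V)$. Since $U$ and $V$ are continuous, the map $(x,y)\mapsto(U(x),V(y))$ sends the restriction of $\mu_G$ to $R$ to the signed measure with density $w\varepsilon\,\partial_1\partial_2g$. By \eqref{eq:g},
$$
\int G\dd\mu_G=\sum_{R\text{ good}}\frac{(w(R)\varepsilon)^2}{8\pi^2}\ge\frac\theta\varepsilon\cdot\frac{\theta^2\varepsilon^2}{8\pi^2}\ge\gamma\varepsilon.
$$
This proves (ii).
\end{proof}

The last lemma transfers a theorem of Aistleitner and Dick to shuffles; see \cite{Maga} for results of this type.
\begin{Lemma}\label{lem:shuffle}
For all $C\in\C$ and $N\in\mathbb N$ there is a shuffle $S$ with $N$ stripes such that
$$
d_\infty(S,C)\le270\,(2+\log_2N)^{7/2}/N.
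$$
\end{Lemma}
\begin{proof}
By \cite[Theorem 1]{AD}, for every Borel probability measure on $\I^2$ there are $N$ points whose empirical distribution function $F$ differs from that of the measure by at most $\Delta=63\sqrt2\,(2+\log_2N)^{7/2}/N$. Apply this to $\mu_C$ and rank the points in each coordinate, breaking ties arbitrarily. Since the marginals are uniform, a coordinate of rank $i$ lies in $[\frac iN-\Delta,\frac{i-1}N+\Delta]$.

Let $S$ be the shuffle whose squares are indexed by the $N$ pairs of ranks. Then $\mu_S$ arises from the empirical measure by moving mass by at most $\Delta$ in each coordinate. So
$$
F(x-\Delta,y-\Delta)\le S(x,y)\le F(x+\Delta,y+\Delta),
$$
and Lipschitz continuity of $C$ yields $d_\infty(S,C)\le3\Delta$.
\end{proof}

\end{document}
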